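# On the Stability of Neural Network Equioutput Transformations

Claude

*Autonomous unpublished manuscript*

Chen, Lu, and Hecht-Nielsen showed that an analytic map of the weight space of a *tanh* multilayer perceptron that never changes the network output belongs to a finite group $G$ of interchanges and sign flips. They conjectured that continuity could replace analyticity. This paper asks what survives when the output may change by at most $\epsilon$, uniformly over all inputs and all weights. Every layer is assumed to have at least two units, and two maps are put in the same class if one can be deformed into the other with uniformly bounded output change. With one hidden layer, the analytic maps still form exactly $\#G$ classes. However, if the last hidden layer has at least four units, then for every $\epsilon>0$ there is an infinitely differentiable map whose iterates lie in distinct classes, none of which meets $G$. With two or more hidden layers this map can be made analytic. Thus, for networks of this width, neither the finiteness of the classification nor the equivalence of continuity and analyticity holds in general at any positive tolerance.

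## 1 Introduction

We consider fully connected multilayer perceptrons with layers $1,\dots,K$ of sizes $M_1=n,M_2,\dots,M_K=m$, where $K\ge3$. Hidden units use *tanh*, output units are linear, and both have bias weights. As in Chen *et al.* (1993), every $M_l$ exceeds 1 unless we say otherwise. The weights form a vector $w$ in *weight space* $W=R^q$. The network output is $y(x,w)$, and $y(w)$ denotes the function $x\mapsto y(x,w)$ on $R^n$.

It is convenient to single out the last hidden layer, whose size we call $M$. Write $w=(p;\theta_1,\dots,\theta_M;a_1,\dots,a_M;c)$, so that

$$y(w)=c+\sum_{j=1}^M a_j\,\phi(p,\theta_j),\qquad \phi(p,\theta)(x)=\tanh\big(\theta\cdot(1,z(x,p))\big).$$

Here $p$ lists the weights of the earlier layers, $z$ is the output of layer $K-2$, and $a_j,c\in R^m$. With one hidden layer, $p$ is empty and $z=x$. We call $(p;\theta_1,\dots,\theta_M)$ the *hidden weights*.

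Interchanging two units of a hidden layer preserves $y(w)$, as does reversing the signs of all weights entering and leaving a hidden unit. These operations generate a finite group $G$. Chen *et al.* (1993) showed that $G$ contains every analytic map $W\to W$ that preserves the output, and conjectured the same for continuous maps.

Exact equality of network functions is now well understood. Sussmann (1992) and Kůrková and Kainen (1994) treated one hidden layer, Fefferman (1994) treated generic deep networks, and Vlačić and Bölcskei (2021) removed the genericity assumptions. The conjecture follows readily from this last work. More recently, Bioli *et al.* (2026) studied the manifold of irreducible shallow networks, and Zhao *et al.* (2026) studied transformations that preserve the outputs on a batch of data. Networks with unused units have large sets of equivalent weight vectors, whose path connectivity was studied by Şimşek *et al.* (2021) and Farrugia-Roberts (2023). Our example comes from the higher homotopy groups of such sets.

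Section 2 shows that a continuous map with small enough output error is close to one element of $G$ on any given compact set of nondegenerate weights. Section 3 shows that, with one hidden layer, an analytic map with bounded error can be deformed to an element of $G$ on the whole of $W$. Sections 4 and 5 contain the main result. When $M\ge4$, this global statement fails in infinitely many ways if either "analytic" is weakened to "infinitely differentiable" or a second hidden layer is added. Section 6 discusses the consequences.

## 2 Nearly Equioutput Transformations

Let $\|\cdot\|$ denote the supremum over $x\in R^n$ of the Euclidean norm.

**Definition 1.** A continuous map $g:W\to W$ is *$\epsilon$-equioutput* if $\|y(g(w))-y(w)\|\le\epsilon$ for all $w\in W$. It is *nearly equioutput* if this holds for some finite $\epsilon$.

As in the exact theory, $g$ is not required to be invertible.

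**Definition 2.** A *deformation* is a family $h_\tau:W\to W$, $0\le\tau\le1$, jointly continuous in $\tau$ and $w$, whose members are all $C$-equioutput for one finite $C$. Maps joined by a deformation are in the same *class*.

Errors add under composition, so composition respects classes. Let $D_\lambda$ multiply $a_1,\dots,a_M,c$ by $\lambda>0$. The *rescaling*

$$g\longmapsto D_\lambda\, g\, D_{1/\lambda} \tag{2.1}$$

multiplies the error by $\lambda$, preserves the class, and fixes each element of $G$. Hence every class contains maps of arbitrarily small error.

**Definition 3.** A network is *regular* if each hidden unit has a nonzero incoming nonbias weight and a nonzero outgoing weight, and no two units of a hidden layer have incoming weight vectors (bias included) that are equal up to sign.

We use the following published result, in which layers of size one are allowed.

**Identifiability Theorem** (Vlačić and Bölcskei 2021). *A regular tanh network computes a nonconstant function. Two regular tanh networks with $K$ layers that compute the same function have the same layer sizes and differ by interchanges and sign flips.*

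It has two consequences, also valid for all layer sizes.

1. *If $w$ is regular, $v\in W$, and $y(v)=y(w)$, then $v\in Gw$.* If $v$ were not regular, we could repeatedly delete an unused unit, absorb a constant unit into the next biases, or merge two units. This would end in a constant function or a smaller regular network, and both are excluded.

2. *There are finitely many inputs such that the map $E$, which lists the outputs at those inputs, has rank $q$ at some regular $w$.* Choose a regular $w$ at which the derivative of $w\mapsto y(w)$ has the largest rank $k$ among regular vectors. Choose inputs for which $E$ has rank $k$ there. Near $w$ the derivatives of $E$ and $y$ have the same kernel. So $y$ is constant along the local level sets of $E$, which are manifolds of dimension $q-k$. Consequence 1 forces $k=q$.

Let $\Omega\subset W$ be the set of regular vectors. Since every $M_l>1$, its complement is a finite union of subspaces of codimension at least two. Thus $\Omega$ is open, dense, and connected. Induction on the layers shows that $G$ acts freely on $\Omega$.

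**Theorem 1.** *For every compact $C\subset\Omega$ and every $\eta>0$ there is an $\epsilon>0$ with the following property. For each $\epsilon$-equioutput map $g$ there is one $\gamma\in G$ such that $|g(w)-\gamma w|<\eta$ for all $w\in C$.*

**Proof.** We first find a function that cannot be approached by weights tending to infinity. Let $Z$ be the set of limits of sequences $E(v_k)$ with $|v_k|\to\infty$. The set

$$\{(1/(1+|v|),\,E(v)):v\in W\}$$

has dimension at most $q$ and is definable in the real exponential field, which is o-minimal (Wilkie 1996). For a nonempty set $X$ definable in an o-minimal structure, $\overline X\setminus X$ has smaller dimension than $X$ (van den Dries 1998, Chapter 4). Here that difference contains $\{0\}\times Z$, so $\dim Z<q$. By Consequence 2, some $w^\circ\in\Omega$ has $E(w^\circ)\notin Z$.

Enlarge $C$ to a compact connected subset of $\Omega$ containing $w^\circ$. Decrease $\eta$ until distinct points of $Gw$ are more than $\eta$ apart for every $w\in C$. Suppose that maps $g_k$ violate the conclusion while their errors tend to zero. The sequence $g_k(w^\circ)$ is bounded. By Consequence 1, a subsequence converges to some $\gamma w^\circ$.

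For large $k$ in this subsequence, $|g_k(w)-\gamma w|$ is less than $\eta$ at $w^\circ$ and at least $\eta$ somewhere on $C$. It therefore equals $\eta$ at some $w_k\in C$. Passing to limits gives $w\in C$ and $v\in W$ with $y(v)=y(w)$ and $|v-\gamma w|=\eta$. This contradicts Consequence 1. □

In particular, a continuous $0$-equioutput map agrees with an element of $G$ on $\Omega$, and hence on $W$. This is the conjecture of Chen *et al.*

It also follows that *distinct elements of $G$ lie in distinct classes*. Fix $w\in\Omega$. After a deformation is rescaled by 2.1, Theorem 1 confines the path $h_\tau(w)$ to disjoint small balls around the points of $Gw$, so it cannot join two of those points.

Theorem 1 needs $m>1$. If $m=1$, multiply $\theta_1$ and $a_1$ by $\mu=\tanh(a_1/\epsilon)$. Concavity of *tanh* on $[0,\infty)$ bounds the error by $|a_1|(1-\mu^2)\le\epsilon$. As $\epsilon\to0$, this analytic map tends to the identity where $a_1>0$ and to a sign flip where $a_1<0$.

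## 3 Analytic Transformations

Theorem 1 says nothing about weights near the complement of $\Omega$. With one hidden layer, analyticity controls those weights too.

**Theorem 2.** *Suppose there is one hidden layer and $n,M,m\ge2$. For every analytic $\epsilon$-equioutput map $g$ there is a $\gamma\in G$ such that all the maps*

$$w\longmapsto(1-\tau)\gamma w+\tau g(w),\qquad 0\le\tau\le1,$$

*are $(12M+1)\epsilon$-equioutput. Thus the analytic nearly equioutput maps lie in exactly $\#G=2^M M!$ classes.*

**Proof.** Write $\theta_j=(b_j,\omega_j)$ and $I_j=b_j+\omega_j\cdot x$. Use primes for the corresponding quantities of $g(w)$. We separate units by their behavior at infinity, in the spirit of Kůrková and Kainen (1994).

Group the nonconstant units in $y(g(w))-y(w)$ according to the line spanned by their nonbias weight vector. Each group contributes a function $f(\omega\cdot x)$, where $f$ has opposite limits $\pm\ell$ at $\pm\infty$. Choose a vector orthogonal to $\omega$ but to none of the other groups' lines, and translate $x$ to infinity along it. The other groups tend to constants independent of $x$. Hence $|f+k|\le\epsilon$ everywhere, for some constant vector $k$. In particular $|k\pm\ell|\le\epsilon$, so

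$$|\ell|\le\epsilon,\qquad |f|\le2\epsilon. \tag{3.1}$$

Consider the open set on which the $\omega_j$ are nonzero and pairwise nonparallel, and all $|a_j|>\epsilon$. It is nonempty because $n\ge2$. By 3.1, no unit of $w$ is alone in its group. There is therefore a permutation $\pi$, depending on $w$, for which each $\omega'_{\pi(j)}$ is a nonzero multiple of $\omega_j$.

One permutation occurs on a set of positive measure. After composing $g$ with interchanges, we may take it to be the identity. The analytic functions $\omega'_j\wedge\omega_j$ then vanish on all of $W$, and no $\omega'_j$ vanishes identically.

So, for a dense set of $w$, each group consists of exactly unit $j$ of $w$ and unit $j$ of $g(w)$. If $s$ is the sign of $\omega'_j\cdot\omega_j$, then 3.1 gives

$$|sa'_j-a_j|\le\epsilon,\qquad |a_j|\,|\tanh(sI'_j)-\tanh I_j|\le3\epsilon\quad\text{for all }x. \tag{3.2}$$

For fixed $j$ and $s$, condition 3.2 defines a closed subset of $W$. Every $w$ therefore satisfies it for at least one sign. On the set $\{|a_j|>\epsilon\}$ it cannot hold for both signs, and this set is connected because $m\ge2$. After a sign flip we may assume that $s=1$ throughout it. Where $|a_j|\le\epsilon$, either sign gives $|a'_j|\le2\epsilon$. Thus, for all $w$, $x$, and $j$,

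$$|a'_j-a_j|\le3\epsilon,\qquad |a_j|\,|\tanh I'_j-\tanh I_j|\le3\epsilon.$$

Since *tanh* is monotone, these bounds persist along the segment from $w$ to $g(w)$. Each unit's contribution to the output therefore changes by at most $6\epsilon$. At the endpoint this gives $|c'-c|\le(6M+1)\epsilon$, and adding the bounds proves the estimate. The count of classes follows from Section 2. □

## 4 Spheres of Routings

From now on the depth is arbitrary and $M\ge4$. Put $r=M-2$ and

$$u=(a_{M-1},a_M)\in R^{2m}.$$

When $u$ is small, the last two units can be discarded at little cost. Their places can then be used to split and move the other units, by the operations of Fukumizu and Amari (2000). We record such rearrangements by matrices. Throughout, $e_i$ denotes a standard basis vector.

**Definition 4.** A *routing* is a pair $(P,T)$ of real $M\times r$ matrices such that

1. if $T_{ji}\ne0$, then row $j$ of $P$ is $\pm e_i$;
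2. $\sum_jP_{ji}T_{ji}=1$ for every $i$.

Let $\mathcal R$ be the space of routings. Its base point is the pair in which each matrix is the $r\times r$ identity followed by two zero rows.

A routing acts on $w$ by keeping $p$ and $c$ and setting

$$\theta'_j=\sum_{i\le r}P_{ji}\theta_i,\qquad a'_j=\sum_{i\le r}T_{ji}a_i. \tag{4.1}$$

Since *tanh* is odd, the resulting network computes exactly $c+\sum_{i\le r}a_i\phi(p,\theta_i)$.

We now map two spheres into $\mathcal R$. Regard $S^2$ as the set of unit vectors $s=(s_1,s_2,s_{M-1},s_M)$ whose entries sum to zero. Each has an entry at least $1/\sqrt{12}>1/4$ and an entry at most $-1/\sqrt{12}$. Let

$$\chi(t)=\max(t-1/4,\,0),\qquad \psi(t)=\min(\max(4t,0),\,1).$$

With $j$ and $k$ ranging over $\{1,2,M-1,M\}$, put

$$P_{j1}=\psi(s_j),\quad P_{j2}=\psi(-s_j),\quad T_{j1}=\frac{\chi(s_j)}{\sum_k\chi(s_k)},\quad T_{j2}=\frac{\chi(-s_j)}{\sum_k\chi(-s_k)}.$$

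Put $P_{ii}=T_{ii}=1$ for $3\le i\le r$, and let all other entries be zero. This defines a continuous map $\Sigma^+:S^2\to\mathcal R$. It shares unit 1 among places where $s$ is positive, and unit 2 among places where $s$ is negative. (Combinatorially this is the sphere $\mathrm{Hom}(K_2,K_4)$; see Babson and Kozlov 2006.)

Define $\Sigma^-$ by also negating row $M$ of both matrices. Both maps send $(1,-1,0,0)/\sqrt2$ to the base point. Together they give a map

$$\Sigma:S^2\vee S^2\longrightarrow\mathcal R$$

from two spheres joined at a point.

Hilton (1955) proved that $\pi_k(S^2\vee S^2)$ is a direct sum with one summand $\pi_k(S^{d+1})$ for each basic Whitehead product of length $d$ in the two generators. Such products exist for every length. Taking $d=2m-1$ shows that $\pi_{2m}(S^2\vee S^2)$ contains an element $\xi$ of infinite order.

Let $L\subset R^{2m}$ be the plane $\{(te_1,t'e_1):t,t'\in R\}$. Because $m\ge2$, the open unit ball contains a closed ball $U$ disjoint from $L$. Represent $\Sigma_*\xi$ by a map

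$$\alpha:R^{2m}\longrightarrow\mathcal R$$

that equals the base point outside a compact subset of the interior of $U$.

We may take the matrix entries of $\alpha$ to be infinitely differentiable. To see this, mollify $\alpha=(P,T)$ with entrywise error less than a small $d>0$, leaving it unchanged outside $U$. Then apply to each entry a smooth function within $2d$ of the identity that equals $k$ on $[k-d,k+d]$, for $k=-1,0,1$. Call the result $(P',T')$.

If $T_{ji}=0$, then $T'_{ji}=0$. If $T_{ji}\ne0$, then $P$ and $P'$ have the same row $j$. Thus the segment from $(P,T)$ to $(P',T')$ satisfies the first routing condition. Along it the sums in the second condition stay near 1, and we divide the columns of the second matrix by them. This gives a homotopy in $\mathcal R$, fixed outside $U$, to a smooth map.

Finally, fix a smooth nondecreasing function $\beta$ that is zero on $[0,1]$, positive on $(1,\infty)$, and one on $[2,\infty)$.

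**Definition 5.** For $\rho>0$, the map $g_\rho:W\to W$ acts as follows.

- If $|u|\le\rho$, apply the routing $\alpha(u/\rho)$ by equation 4.1.
- If $|u|\ge\rho$, multiply $\theta_{M-1},\theta_M,a_{M-1},a_M$ by $\beta(|u|/\rho)$.

The base routing sets these four vectors to zero, so the two rules agree near $|u|=\rho$ and $g_\rho$ is infinitely differentiable. It is the identity when $|u|\ge2\rho$. Elsewhere its error is at most $|a_{M-1}|+|a_M|<3\rho$. Hence $g_\rho$ is $3\rho$-equioutput. The rescaling 2.1 takes $g_\rho$ to $g_{\lambda\rho}$.

## 5 A Transformation of Infinite Order

**Theorem 3.** *Suppose all layers have at least two units and the last hidden layer has at least four. For every $\epsilon>0$ there is an infinitely differentiable $\epsilon$-equioutput map $g$ such that $g,g^2,g^3,\dots$ lie in distinct classes, none of which contains an element of $G$. If there are at least two hidden layers, $g$ can be chosen analytic. If there is one hidden layer, none of these classes contains an analytic map.*

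To prove this we attach an invariant to every map of small error. A deformation may move all the layers and use arbitrarily large weights, so the invariant must be defined on more than routings.

We begin with a disc of test networks. Apply Consequence 2 to the architecture with the same earlier layers, $r$ units in the last hidden layer, and one output. We obtain the hidden weights $(p^*;\theta^*_1,\dots,\theta^*_r)$ of a regular network for which the following functions are linearly independent:

$$1,\qquad \phi_i=\phi(p^*,\theta^*_i),\qquad \text{the components of }\nabla_\theta\phi(p^*,\theta^*_i)\qquad(i\le r).$$

Let $V$ be their span. The first component $z_1$ of $z(\cdot,p^*)$ is nonconstant, by the Identifiability Theorem if it is a hidden unit. Real translates of *tanh* have distinct complex poles, so the functions $\tanh(z_1+b)$ span an infinite-dimensional space. We can therefore choose $\theta^*_{M-1},\theta^*_M$ whose functions $\phi_{M-1},\phi_M$ are linearly independent modulo $V$. Set

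$$w(u)=(p^*;\theta^*_1,\dots,\theta^*_M;e_1,\dots,e_1,u;0),\qquad |u|\le1.$$

Next we describe two places at which the invariant will be read. Let $\Pi v$ be the single-output network obtained from $v$ by keeping only its first output. For $\sigma=\pm1$ and $t\in R^2$, define the single-output network

$$v^\sigma(t)=(p^*;\ \theta^*_1,\dots,\theta^*_r,\theta^*_1,\sigma\theta^*_2;\ 1-t_1,1-t_2,1,\dots,1,t_1,\sigma t_2;\ 0).$$

In it, units 1 and 2 have each been split in two. Let $Q=[1/4,3/4]^2$. The *box* $B^\sigma$ consists of the points $v^\sigma(t)+\nu$, where $t\in Q$, the vector $\nu$ is orthogonal to the affine plane $v^\sigma(R^2)$, and $|\nu|\le\eta$.

Let $H$ be the finite set of all images under $G$ of hidden weight vectors $(p^*;\theta^*_{i_1},\dots,\theta^*_{i_M})$, with repetitions allowed. Fix $0<\eta<1/8$ so small that the boxes are disjoint and the following hold.

(a) If a point of $B^\sigma$ has hidden weights in $H$, they are the hidden weights of $v^\sigma$.

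(b) Every point of $B^\sigma$ becomes regular after merging units $1$ and $M-1$ if $\theta_{M-1}=\theta_1$, and units $2$ and $M$ if $\theta_M=\sigma\theta_2$.

Condition (b) can be met because the other requirements of regularity are open conditions, and the output weights being merged do not cancel. Note that every nonbias output weight in a box exceeds $1/8$ in absolute value.

**Lemma.** *There is a $\delta>0$ with the following property. If $|u|\le1$, $\|y(v)-y(w(u))\|\le\delta$, and $\Pi v=v^\sigma(t)+\nu\in B^\sigma$, then $|\nu|<\eta$ and $|u|<1$.*

**Proof.** Otherwise there are counterexamples $v_k,u_k$ with errors tending to zero. Passing to a subsequence, we may assume that $\sigma$ is fixed, that $u_k\to u$, and that $\Pi v_k\to\bar v\in B^\sigma$. The networks $\bar v$ and $\Pi w(u)$ compute the same function.

By (b), the first becomes regular after merging. The second becomes regular when units with zero output weight are deleted. The Identifiability Theorem places the hidden weights of $\bar v$ in $H$, so by (a) they are those of $v^\sigma$. Comparing coefficients of the independent functions $1,\phi_1,\dots,\phi_M$ now shows that $\bar v\in v^\sigma(R^2)$. Hence $\nu_k\to0$. We must therefore have $|u_k|=1$ for large $k$, and so $|u|=1$.

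It remains to examine the other outputs, whose weights may be unbounded. Let $(p_k;\theta_{k,1},\dots,\theta_{k,M})$ be the hidden weights of $v_k$. Each component of $y(v_k)$ is a linear combination of $1$, the functions $\phi(p_k,\theta_{k,i})$ for $i\le r$, and

$$\frac{\phi(p_k,\theta_{k,M-1})-\phi(p_k,\theta_{k,1})}{|\theta_{k,M-1}-\theta_{k,1}|},\qquad \frac{\phi(p_k,\sigma\theta_{k,M})-\phi(p_k,\theta_{k,2})}{|\sigma\theta_{k,M}-\theta_{k,2}|}.$$

A quotient is omitted when its denominator is zero. Along a subsequence the same quotients are present, and they converge pointwise to derivatives of $\phi$ in unit directions at $\theta^*_1$ and $\theta^*_2$, respectively. The whole list thus converges to linearly independent members of $V$.

Evaluating at finitely many inputs that witness this independence shows that the coefficients of the linear combinations converge. So every component of $y(w(u))$ lies in $V$. Since $\phi_{M-1}$ and $\phi_M$ are independent modulo $V$, we get $u=0$, a contradiction. □

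Let $N$ be the set of $v\in W$ such that $\|y(v)-y(w(u))\|\le\delta$ for some $|u|\le1$. Form $S^2\vee S^2$ from two copies $Q^+,Q^-$ of $Q$ by collapsing both boundaries to one base point. Define

$$\kappa:N\longrightarrow S^2\vee S^2$$

by sending $v$ to $t\in Q^\sigma$ when $\Pi v=v^\sigma(t)+\nu\in B^\sigma$, and to the base point otherwise. This is a collapse of the Pontryagin–Thom type. By the Lemma, if $v\in N$ and $\Pi v$ is on the boundary of a box, then $t\in\partial Q$. Hence $\kappa$ is continuous.

**Definition 6.** The *charge* of a $\delta$-equioutput map $h$ is the element of $\pi_{2m}(S^2\vee S^2)$ represented by

$$u\longmapsto\kappa(h(w(u))),\qquad |u|\le1.$$

The Lemma shows that this map sends the boundary of the disc to the base point. The charge is therefore well defined, and it is constant along any deformation through $\delta$-equioutput maps.

**Proof of Theorem 3.** Every $\gamma\in G$ has charge zero. Indeed, the hidden weights of $\gamma w(u)$ belong to $H$, and no two of its last hidden units agree up to sign. By (a), $\Pi\gamma w(u)$ lies in neither box.

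We next evaluate $\kappa$ on the spheres of Section 4. Applying a routing to $w(0)$ preserves its function and so gives a point of $N$. Composing with $\kappa$ gives a based map $\kappa_0:\mathcal R\to S^2\vee S^2$.

Suppose that the routing $\Sigma^\sigma(s)$ gives a network whose projection lies in $B^{\sigma'}$. All four places $1,2,M-1,M$ then have nonzero output weights, so each holds one of $\pm\theta^*_1,\pm\theta^*_2$. By (a), $\sigma'=\sigma$ and $s$ has signs $(+,-,+,-)$. The projection is then $v^\sigma(t)$, with

$$t_1=\frac{\chi(s_{M-1})}{\chi(s_1)+\chi(s_{M-1})},\qquad t_2=\frac{\chi(-s_M)}{\chi(-s_2)+\chi(-s_M)}.$$

The value $t=(1/2,1/2)$ has the single preimage $s=(1,-1,1,-1)/2$. The derivative there is nonsingular, as the tangent directions $(1,0,-1,0)$ and $(0,1,0,-1)$ show. Thus $\kappa_0\Sigma$ maps each sphere to the corresponding sphere with degree $\pm1$, and is a homotopy equivalence. It follows that

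$$\xi'=[\kappa_0\alpha]=(\kappa_0\Sigma)_*\xi$$

has infinite order.

We claim that $g_\rho^k$ has charge $k\xi'$ whenever $\rho<1/16$ and $3k\rho\le\delta$. Put $\Phi(u)=\beta(|u|/\rho)u$. This map sends the ball $|u|\le\rho$ to zero, and is an orientation-preserving diffeomorphism from the exterior of that ball onto $R^{2m}\setminus\{0\}$. Since $0\notin U$, the sets

$$U_j=\Phi^{-j}(\rho U),\qquad 0\le j<k,$$

are disjoint smoothly embedded closed balls inside $|u|<2\rho$.

Follow $w(u)$ through $k$ applications of $g_\rho$. Until the current value of $(a_{M-1},a_M)$ enters $\rho U$, each step only scales the last two units and applies $\Phi$ to that value.

Suppose first that $u$ lies in no $U_j$. Then either $w(u)$ is unchanged, or the last two output weights of the final network are smaller than $2\rho<1/8$. In both cases $\kappa$ gives the base point.

Suppose instead that $u\in U_j$. Step $j+1$ produces the network obtained from $w(0)$ by the routing $\alpha(\Phi^j(u)/\rho)$. Its value of $(a_{M-1},a_M)$ lies in $L$, which is preserved by $\Phi$ and misses $\rho U$. Later steps can therefore only scale the last two units. They do so only if those units have output weights smaller than $1/8$, in which case $\kappa$ is the base point both before and after.

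Thus $\kappa(g_\rho^k(w(u)))$ equals $\kappa_0\alpha(\Phi^j(u)/\rho)$ on $U_j$, and is the base point outside these $k$ balls. Each ball contributes $\xi'$, which proves the claim.

Now suppose that a deformation joins $g_\rho^k$ to $g_\rho^l$. Rescale it by 2.1, with $\lambda$ so small that all its errors are at most $\delta$ and the claim applies to $g_{\lambda\rho}^k$ and $g_{\lambda\rho}^l$. Then $k\xi'=l\xi'$, so $k=l$. In the same way, a deformation from $g_\rho^k$ to an element of $G$ would give $k\xi'=0$. Taking $g=g_\rho$ with $\rho\le\epsilon/4$ proves the first assertion.

Suppose there are at least two hidden layers. The inputs to the last hidden layer then lie in $[-1,1]$. Changing the coordinates $(\theta,a,c)$ of a vector $v$ by a distance $d\le1$ therefore changes its output by at most $C(1+|v|)d$, uniformly in $x$, where $C$ depends only on the architecture.

By Whitney (1934), a continuous function on $R^q$ can be approximated by an analytic function to within any prescribed positive continuous function. Apply this to the $(\theta,a,c)$ coordinates of $g_\rho$, with tolerance $\min\{1,\rho/(C(1+|g_\rho(w)|))\}$, and leave $p$ unchanged. We obtain an analytic map $g$ such that the whole segment from $g_\rho$ to $g$ is $4\rho$-equioutput. Hence $g^k$ is in the class of $g_\rho^k$ for every $k$.

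The last assertion follows from Theorem 2. □

## 6 Implications

When all layers have at least two units and the last hidden layer has at least four, the number of classes represented by $\epsilon$-equioutput maps is as follows.

| Maps | $\epsilon=0$ | $\epsilon>0$, one hidden layer | $\epsilon>0$, two or more hidden layers |
|---|---|---|---|
| Analytic | $\#G$ | $\#G$ | infinite |
| Continuous or $C^\infty$ | $\#G$ | infinite | infinite |

Analyticity is thus an unnecessary hypothesis in the exact theorem of Chen *et al.*, but it cannot be weakened to smoothness in the stable form of that theorem. For deeper networks even analyticity is not enough.

Chen *et al.* also noted that a unit with zero outgoing weights permits discontinuous "conditional" equioutput transformations, and suggested studying them. The maps $g_\rho$ are smooth relatives of those transformations. They differ from the identity only where two units are almost unused, and Theorem 1 shows that departures from $G$ must leave every compact set of regular weights as the error tends to zero. Nevertheless, no deformation with bounded output error removes them.

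The obstruction is present at bounded weights, since the charge is read from a single compact disc of test networks. It is also present for bounded inputs. The proofs of Theorems 1 and 3 compare networks only through pointwise limits and identities between analytic functions, so those comparisons hold if the error is measured on a compact input set with nonempty interior. In that setting the analytic approximation works for one hidden layer as well. Theorem 2, and with it the last assertion of Theorem 3, therefore depends on allowing all inputs in $R^n$.

We have not determined the number of classes of continuous maps when the last hidden layer has two or three units. Nor do we know whether the classes in Theorem 3 contain homeomorphisms of weight space.
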